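\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A one-inequality proof for the limiting roots\\ of a three-term recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p_{n+1}=Q_kp_n+\gamma p_{n-1}$, where $Q_k$ and $p_1$ are complex polynomials, $p_0=1$ and $\gamma\in\mathbb C$. Put $p=p_1-Q_k$. A theorem of Hariprasad and Venkatapathi states that at a limiting root, either $Q_k$ lies on the segment $L$ joining $\pm2i\sqrt\gamma$, or $Q_k=\gamma/p-p$. We prove it by showing that, for $n\ge2$, every root of $p_n$ satisfies
\[
\dist(Q_k,L)\,|p^2+Q_kp-\gamma|\le\frac{2|\gamma|\,|p|}{n-1}.
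\]
The proof takes two finite sums and uses the inequality $2|ab|\le|a|^2+|b|^2$. It does not solve the recurrence and uses no complex analysis. For $\gamma\ne0$ we also deduce explicit bounds with the convergence orders $1/n$ and $1/\sqrt n$, and we apply the inequality to periodic tridiagonal matrices.
\end{abstract}

\noindent{\small\textit{\textbf{Keywords}}. three-term recurrences; limits of zeros; Cassini identity; numerical range; $k$-Toeplitz matrices.}

\bigskip

Let $Q=Q_k$ be a complex polynomial of degree $k$, let $p_1$ be any complex polynomial, and let $\gamma\in\mathbb C$. We study the roots of the sequence
\begin{equation}\label{rec}
p_{n+1}(z)=Q(z)p_n(z)+\gamma p_{n-1}(z),\qquad p_0=1.
\end{equation}
The normalization $p_0=1$ is that of Hariprasad and Venkatapathi \cite{HV}. Their Theorem 1 confines the limiting roots to the union of a curve, determined by $Q$ and $\gamma$, and a set of exceptional points that also depends on $p_1$. Their argument passes to an auxiliary eigenvalue problem, diagonalizes a transfer matrix, and applies the inequality of Landau and the theorem of Rouch\'e to a polynomial of degree $2n+2$, in three separate cases. The special case $p_1=Q$ is covered by Tran \cite{Tran}.

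The shortest earlier route known to us is that of Beraha, Kahane and Weiss \cite{BKW}, whose general theorem was given a simpler proof by Sokal \cite{Sokal} and was extended in \cite{BO}. One solves the characteristic equation and writes $p_n=\alpha_+r_+^n+\alpha_-r_-^n$. Near a point where $|r_+|\ne|r_-|$, one chooses continuous branches and shows that roots can accumulate only where the dominant coefficient vanishes. The conditions $|r_+|=|r_-|$ and $\alpha_\pm=0$ must then be translated back into conditions on $Q$ and $p_1$, as is done in \cite{WZ}. Rates of convergence require further estimates.

The proof below needs none of these steps. We evaluate $p_0,\dots,p_n$ at a root of $p_n$ and form one sum of squares $S$. If $S$ is large, the root nearly satisfies the equation of the curve. If $S$ is small compared with $n$, it nearly satisfies the equation of the exceptional points. Multiplying the two estimates eliminates $S$, and the resulting inequality is a finite-$n$ form of the theorem.

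The ingredients are classical. The first estimate is the usual numerical range argument for a tridiagonal eigenvalue problem; see \cite{SR} for eigenvalue methods of bounding complex roots of recurrences. The second rests on Cassini's identity, whose constant is the polynomial $g$ of \cite[Theorem 2.2]{WZ}. Summing a constant Wronskian to bound a sum of squares from below is the idea behind Carleman's criterion for Jacobi matrices \cite{Akh}. Our contribution is their combination into inequality \eqref{main}, which we have not found in the literature. Section \ref{s1} gives the complete proof and then the rates, and Section \ref{s2} treats chains. The converse statement, which is not part of the theorem, is left to the appendix.

\section{The limiting set and the convergence of roots}\label{s1}

The \emph{limiting set} consists of the points $s$ such that every neighbourhood of $s$ contains a root of $p_n$ for all large $n$. Write
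\[
c=i\sqrt\gamma,\qquad L=\{2c\sin\theta:\theta\in\mathbb R\},\qquad p=p_1-Q,\qquad D=pp_1-\gamma=p^2+Qp-\gamma .
\]
The closed segment $L$ does not depend on the choice of the square root.

Suppose that $\gamma\ne0$, $n\ge2$ and $p_n(z)=0$. All polynomials below are evaluated at $z$. Put
\[
x_j=p_j/c^j,\qquad S=|x_0|^2+\dots+|x_n|^2 .
\]
Then $x_0=1$ and $x_n=0$. Since $c^2=-\gamma$, the recurrence becomes
\begin{equation}\label{sym}
Qx_0+p=cx_1,\qquad Qx_j=c(x_{j-1}+x_{j+1})\quad(j\ge1).
\end{equation}

\emph{First sum.} Multiply the equation for $Qx_j$ by $\bar x_j$ and add over $0\le j\le n-1$:
\[
QS+p=c\sum_{j=0}^{n-1}2\operatorname{Re}(\bar x_jx_{j+1}).
\]
The sum on the right is real and has modulus at most $2S$. Hence $Q+p/S\in L$, so that
\begin{equation}\label{one}
\dist(Q,L)\le |p|/S .
\end{equation}

\emph{Second sum.} By \eqref{sym}, both $x_j(x_j+x_{j+2})$ and $x_{j+1}(x_{j-1}+x_{j+1})$ equal $Qx_jx_{j+1}/c$. Therefore $x_j^2-x_{j-1}x_{j+1}$ does not depend on $j\ge1$, and $j=1$ gives its value:
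\begin{equation}\label{cas}
x_j^2-x_{j-1}x_{j+1}=(p_1^2-p_2)/c^2=D/c^2 .
\end{equation}
Take moduli and add over $1\le j\le n-1$:
\begin{equation}\label{two}
(n-1)\frac{|D|}{|\gamma|}\le\sum_{j=1}^{n-1}\Bigl(|x_j|^2+\tfrac12|x_{j-1}|^2+\tfrac12|x_{j+1}|^2\Bigr)\le2S .
\end{equation}

\begin{theorem}\label{thm}
Let $p_n$ be given by \eqref{rec}, with any $\gamma\in\mathbb C$. For $n\ge2$, every root $z$ of $p_n$ satisfies
\begin{equation}\label{main}
\dist\bigl(Q(z),L\bigr)\,|D(z)|\le\frac{2|\gamma|\,|p(z)|}{n-1}.
\end{equation}
The limiting set is contained in $C\cup P$, where
\[
C=\{z:Q(z)=2i\sqrt\gamma\sin\theta\text{ for some }\theta\in\mathbb R\},\qquad
P=\Bigl\{z:p(z)\ne0,\ Q(z)=\frac{\gamma}{p(z)}-p(z)\Bigr\}.
\]
More generally, $C\cup P$ contains every limit of roots of $p_n$ along a subsequence $n\to\infty$.
\end{theorem}

\begin{proof}
For $\gamma\ne0$, multiply \eqref{one} by \eqref{two} to get \eqref{main}. If roots of $p_n$ tend to $s$ along a subsequence, continuity gives $\dist(Q(s),L)\,|D(s)|=0$. If the first factor vanishes, then $s\in C$. If the second vanishes, then $p(s)p_1(s)=\gamma\ne0$, and dividing $D(s)=0$ by $p(s)$ gives $s\in P$.

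For $\gamma=0$ we have $p_n=Q^{n-1}p_1$. At each root either $Q=0$, or $p=-Q\ne0$. So the roots lie in the closed set $\{Qp_1=0\}\subseteq C\cup P$, and both sides of \eqref{main} vanish there.
\end{proof}

This completes the proof of \cite[Theorem 1]{HV}; nothing below is needed for it.

If $\gamma\ne0$ and $k\ge1$, then $D\not\equiv0$, since $pp_1\equiv\gamma$ would make $p$, $p_1$ and $Q$ constant. In that case $P$ is finite, and it has at most $2k$ points when $\deg p_1\le k$.

\subsection*{Bounds for finite $n$}

Where $p(z)\ne0$, put
\[
d=\dist(Q,L),\qquad e=\Bigl|Q-\Bigl(\frac\gamma p-p\Bigr)\Bigr|=\frac{|D|}{|p|}.
\]
These numbers measure how far $z$ is from satisfying the equations of $C$ and of $P$. Inequality \eqref{main} then reads
\begin{equation}\label{de}
d\,e\le\frac{2|\gamma|}{n-1},
\end{equation}
with a constant independent of $z$, $Q$ and $p_1$. In particular, one of $d$ and $e$ is at most $\sqrt{2|\gamma|/(n-1)}$. The three regimes of convergence found in \cite{HV} can be recovered as well. They are governed by $y=|p(z)|/|c|$, which is called $|\zeta|$ there.

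\begin{corollary}\label{rates}
Let $\gamma\ne0$, $n\ge2$ and $p_n(z)=0$. If $y=0$, then $z\in C$. Otherwise:
\begin{enumerate}
\item if $y<1$, then $\displaystyle d\le\frac{2|c|\,y}{(1-y)^2(n-1)}$;
\item if $y=1$, then $\displaystyle d\le|c|\sqrt{\frac2{n-1}}$;
\item if $y>1$, then $\displaystyle \min(d,e)\le\frac{4|c|\,y}{(y-1)^2(n-1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The case $y=0$ follows from \eqref{one}. Otherwise put $u=p/c$, so that $|u|=y$ and $w:=\gamma/p-p=-c(u+u^{-1})$.

1. For $0\le j\le n-1$ we have
\[
x_j+ux_{j+1}=x_{n-1}x_{n-1-j}.
\]
Indeed, the two sides agree at $j=n-1$, and also at $j=n-2$ because $x_{n-2}=(Q/c)x_{n-1}$. Both satisfy $Qv_j=c(v_{j-1}+v_{j+1})$ for $1\le j\le n-2$, so they agree throughout. Choosing $j$ with $|x_j|$ largest gives $1-y\le|x_{n-1}|$. By \eqref{cas} with $j=n-1$, it follows that $|D|=|\gamma||x_{n-1}|^2\ge|\gamma|(1-y)^2$. Now apply \eqref{main}.

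2. Here $w\in L$, so $d\le e$, and \eqref{de} applies.

3. For real $\phi$,
\[
|u+u^{-1}-2\cos\phi|=\frac{|u-\exp(i\phi)|\,|u-\exp(-i\phi)|}{y}\ge\frac{(y-1)^2}{y}.
\]
Thus $2\max(d,e)\ge d+e\ge\dist(w,L)\ge|c|(y-1)^2/y$. Divide \eqref{de} by $\max(d,e)$.
\end{proof}

These bounds have the same orders in $n$ as those of \cite{HV}, and they hold for every $n\ge2$. They concern the value $Q(z)$ and carry the factor $(1-y)^{-2}$, whereas the large-$n$ bounds of \cite{HV} concern a characteristic root and carry $|1-y|^{-1}$. For tridiagonal matrices with fixed boundary entries, characteristic roots yield finer asymptotics, including exponential convergence to the exceptional points \cite{VHB}. Inequality \eqref{main} does not give these.

\section{Spectra of chains}\label{s2}

Let $M$ be a tridiagonal matrix of order $nk$ with $k$-periodic entries. Write $a_j=M_{jj}$ and $u_j=M_{j,j+1}M_{j+1,j}$, and set
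\[
U=\begin{bmatrix}z+a_1&-u_1\\1&0\end{bmatrix}\cdots\begin{bmatrix}z+a_k&-u_k\\1&0\end{bmatrix}.
\]
Expansion along the first row gives $p_n(z):=\det(M+zI)=(U^n)_{11}$. By the Cayley--Hamilton theorem, \eqref{rec} holds with $Q=\tr U$ and $\gamma=-\det U=-u_1\cdots u_k$, as in \cite[Proposition 1]{HV}. Here $p_1=U_{11}$, so $p=-U_{22}$ and $D=-U_{12}U_{21}$. Theorem \ref{thm} therefore gives the following.

\begin{corollary}
If $n\ge2$ and $-z$ is an eigenvalue of $M$, then
\[
\dist\bigl(\tr U(z),L\bigr)\,|U_{12}(z)U_{21}(z)|\le\frac{2\,|u_1\cdots u_k|\,|U_{22}(z)|}{n-1}.
\]
\end{corollary}

When all $u_j\ne0$, the polynomials $U_{12}$ and $U_{21}$ have degree $k-1$, so at most $2k-2$ limiting roots lie off $C$. De Bruijn and Hiltunen \cite[Theorems 2.7 and 2.15]{BH} obtain this count from Widom's theory of block Toeplitz matrices.

\section{Summary}

At a root of $p_n$, the single quantity $S$ controls both alternatives of the theorem, through \eqref{one} and \eqref{two}. Their product \eqref{main} proves the inclusion of the limiting set in $C\cup P$, and it is explicit for every $n\ge2$. The argument treats all values of $|p(z)|$ together and needs no special care at the endpoints of $L$. It uses only the continuity of $Q$ and $p_1$.

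\section*{Appendix}

\subsection*{Which points of $C\cup P$ are limiting roots}

Theorem \ref{thm} is an inclusion. The exact limiting set, and with it the density statement of \cite[Corollary 2]{HV}, is known from the theory in \cite{BKW,Sokal}. We add a proof for completeness. This is the only place where we solve the recurrence, and the second half of the converse is the standard argument.

\begin{prop}
If $\gamma\ne0$ and $k\ge1$, the limiting set equals $C\cup\{s\in P:|p(s)|^2>|\gamma|\}$.
\end{prop}

\begin{proof}
Let $s\notin C$ be a limiting root, so that $s\in P$ by Theorem \ref{thm}. If $|p(s)|<|c|$, Corollary \ref{rates} applied to roots tending to $s$ gives $s\in C$. If $|p(s)|=|c|$, then $Q(s)=\gamma/p(s)-p(s)\in L$. Both are excluded, so $|p(s)|>|c|$.

For the converse, regard $x_n=p_n/c^n$ as a polynomial; its degree is $O(n)$. Near a point $s$ with $Q(s)\ne\pm2c$, choose an analytic $t$ with $t+t^{-1}=Q/c$. Then $x_n=At^n+Bt^{-n}$, with $A$ and $B$ analytic and independent of $n$. Identity \eqref{cas}, which holds at every $z$, becomes
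\[
-AB\,(t-t^{-1})^2=D/c^2 .
\]

First let $s\in C$, with $Q(s)\ne\pm2c$ and $Q'(s)D(s)\ne0$. At $s$ we have $|t|=1$, $AB\ne0$ and $h:=t'/t\ne0$. Also, at $s$,
\[
x_n=O(1),\qquad x_n'=nh(At^n-Bt^{-n})+O(1),\qquad x_n''=n^2h^2x_n+O(n),
\]
so that $(x_n')^2-x_nx_n''=-4ABh^2n^2+O(n)$. If all roots $z_i$ of $p_n$ were at distance at least a fixed $\epsilon>0$ from $s$, the same expression would equal $x_n^2\sum_i(s-z_i)^{-2}=O(n)$. This is impossible for large $n$, so $s$ is a limiting root. Only finitely many points of $C$ were omitted. The set $C=Q^{-1}(L)$ has no isolated points, because $Q$ is an open map. Since the limiting set is closed, it contains all of $C$.

Now let $s\in P\setminus C$ with $|p(s)|>|c|$. From $D(s)=0$ we get $p_1(s)^2=Q(s)p_1(s)+\gamma$ and $|p_1(s)|=|\gamma|/|p(s)|<|c|$. We may therefore take $t(s)=p_1(s)/c$, and then $|t(s)|<1$ and $B(s)=0$. Near $s$, the functions $t^nx_n=B+At^{2n}$ converge uniformly to $B$, and $B\not\equiv0$ because $D\not\equiv0$. By Hurwitz's theorem, each neighbourhood of $s$ contains a root of $p_n$ for all large $n$.
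\end{proof}

\end{document}
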